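\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{The Limits of Spatial Random Sampling:\\ Oblivious Sampling of Many Separated Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform column sampling misses small clusters. Spatial Random Sampling (SRS) avoids this in certain low-dimensional models by keeping the column with the largest projection on a random direction. This paper determines how much of that advantage survives in high dimension, for every sampler that returns the top column under a random score independent of the data. We consider $N$ unit vectors in $s$ clusters, with inner products at least $\alpha$ within clusters and at most $\beta$ in magnitude across them, where $0<\beta<\alpha<1$ are fixed. Suppose the dimension is at least $\log^2N$, sampling is with replacement, and $s\to\infty$. If $s=N^{o(1)}$, then $N^{\rho+o(1)}$ draws are necessary and sufficient to meet every cluster in the worst case, where $\rho=(1-\alpha)(\alpha-\beta^2)/(\alpha(1-\beta)^2)$. We also find the exact exponent for all larger $s$. Up to $s=N^{1-\rho}$ it is attained by adding a rejection step to SRS, while SRS itself is polynomially worse in sufficiently high dimension. Beyond that point, uniform sampling has the optimal exponent.
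\end{abstract}

\section{Introduction}
A sketch of a clustered data set should contain a representative of every cluster. Random Index Sampling (RIS), which draws columns uniformly, needs on the order of $N$ draws to find a cluster holding one of $N$ columns. Rahmani and Atia \cite{RA} proposed Spatial Random Sampling (SRS), which draws a Gaussian vector $\bphi$ and returns the normalized column $\bx$ maximizing $|\bphi^T\bx|$. For two arcs of a circle, and for random subspaces that each hold enough points, they showed that the probability of sampling a cluster can be essentially independent of its population. SRS is also exactly balanced on the orthogonal clusters of a noiseless community model \cite{RBKA}.

SRS achieves this without learning anything about the data. It fixes a random ranking of the sphere in advance and reports the highest ranked column. We call such samplers \emph{oblivious}. An oblivious draw can be maintained over a stream, or merged across machines, while holding a single column. This raises the question of whether SRS, or a better ranking, is insensitive to populations whenever the clusters are well separated.

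We show that in high dimension no ranking is, and we compute the best possible dependence. For fixed angular separation, dimension at least $\log^2N$, and a growing number of clusters, we determine the worst-case sample complexity of oblivious sampling with replacement up to a factor $N^{o(1)}$. The main result is the lower bound. The matching upper bound comes from a thresholded form of SRS, or from RIS when the clusters are very numerous.

Several lines of work are related. Sampling through a shared random ranking is the idea behind min-wise hashing \cite{Broder}, which is insensitive to exact duplicates. Chen and Zhang \cite{CZ} sample groups of near-duplicates almost uniformly from a stream, in constant dimension or under a large separation ratio. Their algorithm compares arriving points with stored ones, so it is not oblivious. Thresholded Gaussian projections are taken from \cite{KMS} and from spherical hashing and filtering \cite{AR,BDGL}. Our exponent has the same algebraic form as the time--space trade-off achieved by spherical filters in near neighbor search \cite{ALRW,Chr}. The lower bounds in \cite{MNP,OWZ,ALRW,Chr} rest on the probability that two correlated points fall in prescribed sets. In our problem, the set that the other columns must avoid depends on the rank of the target column, and the columns of a cluster are dependent. We handle this with entropic optimal transport, building on the study of its time derivative by Conforti and Tamanini \cite{CT}. We know of no earlier lower bound for general oblivious samplers on separated clusters.

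Throughout, logarithms are natural unless marked otherwise, $\mathbb{S}^{d-1}$ is the unit sphere in $\R^d$, and $Q(t)=\PP[g\ge t]$ for $g\sim\mathcal N(0,1)$. The parameters $0<\beta<\alpha<1$ are fixed, and constants in $O(\cdot)$ depend only on them. We take $N\ge16$ and $2\le s\le N$, and write $n=N/s$.

\section{Proposed Method and Its Optimality}

\subsection{Oblivious column sampling}
We use the following data model, which places no condition on the relative sizes of the clusters.

\begin{assumption}\label{as:data}
The matrix $\bD$ has at most $N$ columns, all in $\mathbb S^{d-1}$, partitioned into at most $s$ nonempty clusters. Two columns satisfy $\bx^T\bx'\ge\alpha$ if they are in the same cluster, and $|\bx^T\bx'|\le\beta$ otherwise.
\end{assumption}

\begin{definition}
An \emph{oblivious sampler} is a family of real random variables $\{\xi(\bx):\bx\in\mathbb S^{d-1}\}$ whose law may depend on $N,s,d,\alpha,\beta$, but not on $\bD$. A draw returns the column with the largest score $\xi(\bx)$, with ties broken by a fixed order on the sphere. The \emph{worst-case probability} $p$ of the sampler is the infimum, over all $\bD$ satisfying Assumption~\ref{as:data} and all clusters of $\bD$, of the probability that the draw lies in that cluster.
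\end{definition}

SRS has $\xi(\bx)=|\bphi^T\bx|$. Independent uniform scores give RIS on the distinct columns, for which $p\ge1/N$.

The quantity $1/p$ is the sample complexity up to a logarithmic factor. Indeed, $\lceil p^{-1}\log(s/\zeta)\rceil$ independent draws meet all clusters with probability at least $1-\zeta$. Conversely, suppose $m$ oblivious draws with an arbitrary joint law meet each cluster of every admissible $\bD$ with probability at least $1/2$. Choosing one of them uniformly gives an oblivious sampler with $p\ge1/(2m)$.

Algorithm~\ref{alg} modifies SRS by discarding directions that are far from all the data. It is oblivious. To see this, draw $\bphi_1,\bphi_2,\dots$ in advance and let $i(\bx)$ be the first index with $|\bphi_i^T\bx|\ge\tau$. The algorithm maximizes the score $\xi(\bx)=-i(\bx)+\tanh|\bphi_{i(\bx)}^T\bx|$.

\begin{algorithm}
\caption{Thresholded SRS (one draw)}\label{alg}
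{\footnotesize
\textbf{Input:} A matrix $\bD$ with unit columns, and the parameters $N,s,\alpha,\beta$.

\smallbreak
\textbf{Initialization:} Set $\tau=\big[\sqrt{1-\alpha}\,\sqrt{2\log n}+\sqrt{\alpha-\beta^2}\,(\sqrt{2\log s}+3)\big]/(1-\beta)$.

\smallbreak
\textbf{1. Direction sampling:} Draw independent standard Gaussian vectors $\bphi\in\R^d$ until some column has $|\bphi^T\bx|\ge\tau$.

\smallbreak
\textbf{2. Column sampling:} For the accepted $\bphi$, find the column $\bx$ maximizing $|\bphi^T\bx|$.

\smallbreak
\textbf{Output:} The column $\bx$.
}
\end{algorithm}

\subsection{Sample complexity analysis}
Define
\[
\rho=\frac{(1-\alpha)(\alpha-\beta^2)}{\alpha(1-\beta)^2}=1-\frac{(\alpha-\beta)^2}{\alpha(1-\beta)^2}\in(0,1)
\]
and
\[
E=\begin{cases}\Big(\sqrt{\rho\log n}+\sqrt{(1-\rho)\log s}\Big)^2,& s\le N^{1-\rho},\\[1mm] \log N,& s>N^{1-\rho}.\end{cases}
\]
The first theorem is the main result. All proofs are in the appendices.

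\begin{theorem}\label{th:lower}
If $d\ge\log^2N$, then every oblivious sampler satisfies
\[
\log\frac1p\ \ge\ E-O\Big(\sqrt{\log N\,\log\log N}+\frac{\log N}{s}\Big).
\]
\end{theorem}

\begin{theorem}\label{th:upper}
If $s\le N^{1-\rho}$, then in every dimension Algorithm~\ref{alg} satisfies $\log(1/p)\le E+O(\sqrt{\log N})$.
\end{theorem}

For $s>N^{1-\rho}$, RIS has $\log(1/p)\le E$. Hence, when $d\ge\log^2N$ and $s\to\infty$ at any rate, the optimal sample complexity is $e^{E}N^{o(1)}$. The next theorem shows that the rejection step cannot be dropped.

\begin{theorem}\label{th:srs}
Suppose $s\to\infty$, $s\le N^{1-\rho}$ and $d\ge2N$. Then SRS satisfies $\log(1/p)=(1+o(1))E_{\rm SRS}$, where
\[
E_{\rm SRS}=\frac{\big(\sqrt{(1-\alpha)\log n}+\sqrt{(\alpha-\beta^2)\log s}\big)^2}{(1-\beta)^2}\ \ge\ E+\frac{\beta^2(1-\alpha)}{\alpha(1-\beta)^2}\log n .
\]
\end{theorem}

\noindent\textbf{Example 1:} Let $s\to\infty$ with $s=N^{o(1)}$, and let $d\ge2N$. SRS needs $N^{\rho_{\rm SRS}+o(1)}$ draws, where $\rho_{\rm SRS}=(1-\alpha)/(1-\beta)^2$. The optimal exponent is $\rho=(1-\beta^2/\alpha)\rho_{\rm SRS}$. Thus the exponent of SRS can be improved by exactly the factor $1-\beta^2/\alpha$, and SRS is nearly optimal for nearly orthogonal clusters.

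\smallbreak
\noindent\textbf{Example 2:} In Example 1, take $\alpha=1-\epsilon$ and $\beta=1-c^2\epsilon$, so that the required distance between clusters is $c>1$ times their allowed diameter. As $\epsilon\to0$, the exponent $\rho_{\rm SRS}=1/(c^4\epsilon)$ diverges, and SRS becomes much worse than RIS. The optimal exponent tends to $1-(1-c^{-2})^2<1$.

\smallbreak
The data set behind Theorem~\ref{th:lower} has one singleton cluster. About half of the other clusters are placed at random as near to it as the model permits, and the rest are placed independently of it. To be drawn, the singleton must outrank all of these points. The proof moves a random cluster center away from the singleton and stops where the singleton outranks that cluster with probability about $1/2$. At this location, each of the two outcomes forces a lower bound on a relative entropy. The two bounds, together with the contribution of the independent clusters, give $E$.

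\subsection{Balanced sketching}
In both regimes $E\ge\log s+\rho\log n$, whereas some cluster always has probability at least $1/s$. So, for $d\ge\log^2N$ and $s\to\infty$, every oblivious sampler has an admissible input on which two cluster probabilities differ by a factor of at least $n^{\rho}N^{-o(1)}$. The population independence found in \cite{RA} therefore does not extend to general separated clusters, however large the fixed separation ratio is.

\begin{remark}
Sampling without replacement, in which each of $m$ rankings takes its best remaining column, does not restore population independence. Let $s\to\infty$, $s=N^{o(1)}$ and $d\ge\log^2N$, and suppose $m\le\sqrt N$ draws meet each cluster of every admissible input with probability at least $1/2$. Repeating each column of a data set of size $\lfloor N/m\rfloor$ exactly $m$ times makes the removals irrelevant. Theorem~\ref{th:lower} then gives $m\ge(N/m)^{\rho-o(1)}$, that is, $m\ge N^{\rho/(1+\rho)-o(1)}$.
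\end{remark}

\subsection{Computational complexity}
Testing a direction takes $O(dN)$ operations. The proof of Theorem~\ref{th:upper} shows that a direction is accepted and yields a given cluster with probability at least $Q(\tau)=e^{-E_{\rm SRS}}N^{-o(1)}$. Hence $e^{E_{\rm SRS}}N^{o(1)}$ directions suffice to meet all clusters, which is also what SRS needs in the worst case. The saving from rejection is in the number of sampled columns, and we claim no saving in time.

\subsection{Discussion and conclusion}
For a growing number of separated clusters in high dimension, SRS with one threshold, or else RIS, has the best exponent of any data-independent ranking. Obliviousness is essential to this statement. An adaptive pass that keeps a column whenever its inner products with all stored columns are below $\alpha$ retains exactly one column per cluster. Two cases remain open: the exact exponent when $s$ is bounded, which our results determine only within $O(1/s)$, and the exact exponent without replacement.

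\section{Numerical Examples}
Table~\ref{tab} evaluates the formulas for $E$ and $E_{\rm SRS}$. No simulation is involved. At $(\alpha,\beta)=(0.99,0.9)$ with slowly growing $s$, SRS has the same worst-case exponent as RIS, while the optimal exponent is $2/11$.

\begin{table}[h]
\centering
\caption{Exponent of $N$ in the worst-case sample complexity. RIS has exponent $1$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
$(\alpha,\beta)$ & $(0.9,0.1)$ & $(0.9,0.5)$ & $(0.9,0.7)$ & $(0.99,0.9)$\\
\hline
SRS, $s=N^{o(1)}\to\infty$ & 0.123 & 0.400 & 1.111 & 1.000\\
Optimal, $s=N^{o(1)}\to\infty$ & 0.122 & 0.289 & 0.506 & 0.182\\
\hline
SRS, $s=N^{1/4}$ & 0.686 & 1.833 & 3.921 & 8.924\\
Optimal, $s=N^{1/4}$ & 0.595 & 0.787 & 0.936 & 0.675\\
\hline
\end{tabular}
\end{table}

\appendices

\section{Proofs of Theorems \ref{th:upper} and \ref{th:srs}}
Put $a=\sqrt{2\log n}$, $\sigma=\sqrt{2\log s}$ and
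\[
\tau_0=\frac{\sqrt{1-\alpha}\,a+\sqrt{\alpha-\beta^2}\,\sigma}{1-\beta},\qquad
y_0=\frac{\tau_0-\sqrt{1-\alpha}\,a}{\sqrt\alpha}=\frac{\beta\sqrt{1-\alpha}\,a+\sqrt{\alpha-\beta^2}\,\sigma}{\sqrt\alpha\,(1-\beta)} .
\]
Then $\tau=\tau_0+O(1)$ and $\tau_0^2=2E_{\rm SRS}$. The hypothesis $s\le N^{1-\rho}$ is equivalent to
\begin{equation}\label{eq:regime}
\sqrt{(1-\alpha)(\alpha-\beta^2)}\,\sigma\le(\alpha-\beta)\,a ,
\end{equation}
and expanding the squares gives
\begin{equation}\label{eq:identity}
\tau_0^2-y_0^2+\sigma^2=\frac{\big(\sqrt{(1-\alpha)(\alpha-\beta^2)}\,a+(\alpha-\beta)\sigma\big)^2}{\alpha(1-\beta)^2}=2E .
\end{equation}

\begin{lemma}\label{lm:max}
Let $V$ consist of at most $n$ unit vectors with pairwise inner products at least $c\in(0,1)$. If $0<y\le a\sqrt{c/(1-c)}$ and $z\ge0$, then
\[
\PP\Big[\max_{\bx\in V}\bphi^T\bx\ge\sqrt{1-c}\,a+\sqrt c\,(y+z)\Big]\le e^{-y^2/2-yz}.
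\]
\end{lemma}
\begin{proof}
Slepian's inequality \cite{Slepian} states that lowering the correlations of unit-variance centered Gaussian variables makes their maximum stochastically larger. We may therefore replace the maximum by $\sqrt c\,g_0+\sqrt{1-c}\max_{1\le i\le|V|}g_i$, with independent standard Gaussians $g_i$. For $0\le\theta\le a$, Jensen's inequality gives $\EE e^{\theta\max g_i}\le(ne^{a^2/2})^{\theta/a}=e^{\theta a}$. The Chernoff bound with parameter $y/\sqrt c$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Cut the clusters into at most $N/\lfloor n\rfloor+s\le3s$ pieces of at most $n$ columns each. Together with their negatives, there are at most $6s$ pieces. Condition \eqref{eq:regime} is equivalent to $y_0\le a\sqrt{\alpha/(1-\alpha)}$. Since $\tau\ge\tau_0$, Lemma~\ref{lm:max} shows that a direction is accepted with probability at most $6se^{-y_0^2/2}$.

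Fix a column $\bx_0$ of the target cluster and put $g=\bphi^T\bx_0$. Write each vector $\bx$ in a piece from another cluster as $c\,\bx_0+\sqrt{1-c^2}\,\hat\bx$, where $|c|\le\beta$ and $\hat\bx\perp\bx_0$ is a unit vector. Two vectors in the same piece satisfy
\[
\hat\bx^T\hat\bx'\ge\frac{\alpha-cc'}{\sqrt{(1-c^2)(1-c'^2)}}\ge\frac{\alpha-cc'}{1-cc'}\ge\frac{\alpha-\beta^2}{1-\beta^2}=:c_0 .
\]
By \eqref{eq:regime} and $\alpha-\beta\le\alpha-\beta^2$, we have $\sigma\le a\sqrt{c_0/(1-c_0)}$. Apply Lemma~\ref{lm:max} with $y=\sigma$ and $z=3$. Except with probability $6e^{-3\sigma}<1/2$, all the vectors $\hat\bx$ satisfy $\bphi^T\hat\bx<\tau\sqrt{(1-\beta)/(1+\beta)}$. This event is independent of $g$. If it holds and $|g|\ge\tau$, then
\[
\bphi^T\bx<|c||g|+\sqrt{1-c^2}\,\sqrt{\tfrac{1-|c|}{1+|c|}}\;|g|=|g|
\]
for both signs of every column outside the target cluster. So, with probability at least $Q(\tau)$, the direction is accepted and yields the target cluster. Therefore $p\ge Q(\tau)e^{y_0^2/2}/(6s)$, and \eqref{eq:identity} gives the theorem.
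\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:srs}]
The preceding argument gives $p\ge Q(\tau)$ for SRS. For the converse, take orthonormal vectors $\be_0,\be_i,\be_{ij}$ with $1\le i<s$ and $1\le j\le\lfloor n\rfloor$. There are at most $2N$ of them. Let $\be_0$ be a singleton cluster, and let cluster $i$ consist of the vectors $\beta\be_0+\sqrt{\alpha-\beta^2}\,\be_i+\sqrt{1-\alpha}\,\be_{ij}$. Assumption~\ref{as:data} holds. Let $g_0,g_i,g_{ij}$ be the corresponding coordinates of $\bphi$, and let $I$ maximize $g_i$ over $i\ge1$.

Fix $\epsilon\in(0,1)$, and note that $n\ge N^\rho$. The event $\max_jg_{Ij}<(1-\epsilon)a$ has probability at most $\exp(-\lfloor n\rfloor Q((1-\epsilon)a))=N^{-\omega(1)}$. The event $g_I<\sigma-\epsilon a$ also has probability $N^{-\omega(1)}$. Indeed, if $\sigma\le\epsilon a/2$, its probability is at most $Q(\epsilon a/2)^{s-1}$, and $s\to\infty$. Otherwise $(\sigma-\epsilon a)_+^2\le\sigma^2-\epsilon^2a^2/4$, and its probability is at most $\exp(-n^{\epsilon^2/4-o(1)})$.

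Outside these two events, if $g_0>0$ and $\be_0$ is drawn, then $g_0\ge\tau_0-O(\epsilon a)$. By the symmetry $\bphi\mapsto-\bphi$, we get $p\le2Q(\tau_0-O(\epsilon a))+N^{-\omega(1)}$. Letting $\epsilon\to0$ proves the asymptotic formula. Finally, $\alpha-\beta^2\ge\alpha(1-\beta)^2$, so $y_0^2-\sigma^2\ge\beta^2(1-\alpha)a^2/(\alpha(1-\beta)^2)$. The comparison with $E$ follows from \eqref{eq:identity}.
\end{proof}

\section{Two Entropy Inequalities}
From now on, points of $\R^d$ are written in ordinary type. Let $\gamma$ be the standard Gaussian measure on $\R^d$. For $w\in(0,1)$, let $T_w(x,\cdot)=\mathcal N(wx,(1-w^2)I)$, and let $\gamma_w(dx,dy)=\gamma(dx)T_w(x,dy)$, which is symmetric in $x$ and $y$. We write $H(\cdot|\cdot)$ for relative entropy. If $(X,Y)$ has law $\pi$ with marginals $\mu,\nu$, define
\[
K_w(X|Y)=\EE\,H\big(\pi(\cdot|Y)\,\big|\,T_w(Y,\cdot)\big)=H(\pi|\gamma_w)-H(\nu|\gamma),
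\]
and likewise $K_w(Y|X)=H(\pi|\gamma_w)-H(\mu|\gamma)$.

The first lemma compares two correlation levels. Its proof differentiates the entropic transport cost. The formula for this derivative is due to Conforti and Tamanini \cite[Theorem 1.1]{CT}, who also bound it by an ``energy-transport'' inequality. We need such a bound with the exact constant, namely \eqref{eq:energy}, and prove it here.

\begin{lemma}\label{lm:change}
Let $u,w\in(0,1)$ and $\delta=|\artanh u-\artanh w|$. Suppose the law $\pi$ of $(X,Y)$ has a bounded density with respect to $\gamma_w$. If $A$ is a Borel set and $\lambda\ge0$, with $X\in A$ and $T_u(Y,A)\le e^{-\lambda^2}$ almost surely, then
\[
\lambda\le\cosh\delta\,\sqrt{K_w(X|Y)}+\sinh\delta\,\sqrt{K_w(Y|X)} .
\]
\end{lemma}
\begin{proof}
If we condition on $\|X\|,\|Y\|\le R$ and let $R\to\infty$, the entropies converge by dominated convergence. So we may assume that $\mu$ and $\nu$ have compact supports and bounded densities.

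For $z\in(0,1)$, let $C(z)$ be the minimum of $H(\pi'|\gamma_z)$ over couplings $\pi'$ of $\mu$ and $\nu$. We use the classical solvability of the Schr\"odinger system (see \cite[Section 2]{CT}): for such marginals, the minimizer is $\pi_z=f(x)g(y)\gamma_z(dx,dy)$, with $f,g$ bounded and nonnegative. Its two conditional entropies are
\[
\kappa(z)=C(z)-H(\nu|\gamma),\qquad \hat\kappa(z)=C(z)-H(\mu|\gamma).
\]
We claim that $C$ is locally Lipschitz and that, almost everywhere,
\begin{equation}\label{eq:energy}
(1-z^2)\,|C'(z)|\le2\sqrt{\kappa(z)\hat\kappa(z)} .
\end{equation}

Let $k_z$ be the density of $\gamma_z$ with respect to $\gamma\otimes\gamma$. It is positive and smooth in all variables. We have
\[
C(z')\le H(\pi_z|\gamma_{z'})=C(z)-\int\log(k_{z'}/k_z)\,d\pi_z ,
\]
with equality at $z'=z$. All the $\pi_z$ are supported in one compact set. Hence $C$ is locally Lipschitz, and $C'(z)=-\iint f(x)g(y)\,\partial_zk_z\,d\gamma\,d\gamma$ wherever the derivative exists.

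Fix such a point $z=e^{-t_0}$. Let $P_t=T_{e^{-t}}$ be the Ornstein--Uhlenbeck semigroup, whose standard calculus can be found in \cite{BGL}. Put $f_t=P_{t_0-t}f$ and $g_t=P_tg$. Integration by parts gives $zC'(z)=-\int\nabla f_t\cdot\nabla g_t\,d\gamma$ for every $t\in(0,t_0)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:IJ}
z|C'(z)|\le\sqrt{I(t)J(t)},\qquad I(t)=\int g_t\frac{\|\nabla f_t\|^2}{f_t}\,d\gamma,\quad J(t)=\int f_t\frac{\|\nabla g_t\|^2}{g_t}\,d\gamma .
\end{equation}
The derivative of $\int g_tf_t\log f_t\,d\gamma$ is $I(t)$. Therefore
\[
\int_0^{t_0}I(t)\,dt=\int\log\frac{f(x)}{P_{t_0}f(y)}\,d\pi_z=\kappa(z),
\]
and in the same way $\int_0^{t_0}J(t)\,dt=\hat\kappa(z)$.

The identity $\nabla P_h=e^{-h}P_h\nabla$ and Cauchy--Schwarz give $\|\nabla f_t\|^2/f_t\le e^{-2h}P_h(\|\nabla f_{t+h}\|^2/f_{t+h})$. Integrating against $g_t$ shows that $e^{-2t}I(t)$ is nondecreasing. Symmetrically, $e^{2t}J(t)$ is nonincreasing. Chebyshev's integral inequality for similarly ordered functions now yields
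\[
\kappa\ge\frac1{t_0}\int_0^{t_0}\!e^{2t}dt\int_0^{t_0}\!e^{-2t}I\,dt,\qquad
\hat\kappa\ge\frac1{t_0}\int_0^{t_0}\!e^{-2t}dt\int_0^{t_0}\!e^{2t}J\,dt .
\]
Multiplying these, and using Cauchy--Schwarz and \eqref{eq:IJ},
\[
\kappa\hat\kappa\ge\sinh^2t_0\,\Big(\frac1{t_0}\int_0^{t_0}\sqrt{IJ}\,dt\Big)^2\ge\big(z\sinh t_0\big)^2C'(z)^2 .
\]
Since $z\sinh t_0=(1-z^2)/2$, this proves \eqref{eq:energy}.

For $\epsilon>0$, put $b=\sqrt{\kappa+\epsilon}$ and $\hat b=\sqrt{\hat\kappa+\epsilon}$. By \eqref{eq:energy},
\[
\Big|\frac{d}{dz}\log(b+\hat b)\Big|=\frac{|C'|}{2b\hat b}\le\frac1{1-z^2}.
\]
Thus, from $z=w$ to $z=u$, the sum $b+\hat b$ is multiplied by $e^\theta$ for some $|\theta|\le\delta$. As $b^2-\hat b^2$ is constant, $b-\hat b$ is multiplied by $e^{-\theta}$. Hence $b(u)=b(w)\cosh\theta+\hat b(w)\sinh\theta$. Letting $\epsilon\to0$ gives
\[
\sqrt{\kappa(u)}\le\cosh\delta\,\sqrt{\kappa(w)}+\sinh\delta\,\sqrt{\hat\kappa(w)} .
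\]
By minimality, $\kappa(w)\le K_w(X|Y)$ and $\hat\kappa(w)\le K_w(Y|X)$. Under $\pi_u$, the conditional law of $X$ given $Y$ is carried by $A$. Its entropy relative to $T_u(Y,\cdot)$ is therefore at least $-\log T_u(Y,A)\ge\lambda^2$. So $\kappa(u)\ge\lambda^2$.
\end{proof}

The second lemma replaces the fixed set $A$ by an initial segment of a ranking that depends on $Y$. It uses the standard binary decomposition of the relation ``less than''.

\begin{lemma}\label{lm:order}
Let $u,w,\delta,\pi$ be as in Lemma~\ref{lm:change}, and let $\lambda\ge0$. Let $r,F:\R^d\to\{0,\dots,2^\ell-1\}$ be Borel functions with $T_u(y,\{r<F(y)\})\le e^{-\lambda^2}$ for all $y$. If $r(X)<F(Y)$ almost surely, then
\[
\lambda\le\cosh\delta\,\sqrt{K_w(X|Y)+\log\ell}+\sinh\delta\,\sqrt{K_w(Y|X)+\log\ell}.
\]
\end{lemma}
\begin{proof}
Let $Z$ be the longest common prefix of the $\ell$-bit expansions of $r(X)$ and $F(Y)$. The next bit is $0$ in $r(X)$ and $1$ in $F(Y)$. Let $A_Z$ be the set of $x$ for which $r(x)$ begins with $Z$ followed by $0$. Then $X\in A_Z\subseteq\{r<F(Y)\}$, so Lemma~\ref{lm:change} applies conditionally on each value of $Z$.

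By the chain rule, the average over $Z$ of the conditioned versions of $K_w(X|Y)$ equals $K_w(X|Y)$ plus the conditional mutual information of $X$ and $Z$ given $Y$. Given $Y$, the prefix $Z$ takes at most $\ell$ values, so this information is at most $\log\ell$. The same holds with $X$ and $Y$ exchanged. Average the conditional inequalities and use the concavity of the square root.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}
Since $E\le\log N$, we may assume that $N$ is large and $s\ge5$. By working in a subspace, we may take $d=\lceil\log^2N\rceil$. Put $\eta=\sqrt{\log\log N}$. We will use the representation
\begin{equation}\label{eq:var}
\sqrt E=\max_{0\le t\le\rho}\Big(\sqrt{t\log n}+\sqrt{(1-t)\log s}\Big).
\end{equation}
It shows that changing $\sqrt{\log n}$ or $\sqrt{\log s}$ by $O(\eta)$, or $\rho$ by $O(1/\sqrt{\log N})$, changes $E$ by $O(\eta\sqrt{\log N})$. This is within the allowed error.

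\smallbreak
\noindent\textbf{Step 1: The random data set.}
Let $\epsilon=C_0/\sqrt{\log N}$ for a large absolute constant $C_0$, and set
\[
u=\sqrt{\alpha+\epsilon},\qquad v=\frac{\beta-\epsilon}{u},\qquad\delta=\artanh u-\artanh v,\qquad k=\Big\lfloor\frac{s-1}2\Big\rfloor .
\]
Then $0<v<u<1$, $\delta=O(1)$, and
\begin{equation}\label{eq:rho}
\frac1{\cosh^2\delta}=\frac{(1-u^2)(1-v^2)}{(1-uv)^2}=\rho+O(\epsilon).
\end{equation}
Draw $X\sim\gamma$. Given $X$, independently draw \emph{near} centers $Y_1,\dots,Y_k\sim T_v(X,\cdot)$ and \emph{far} centers $Y_{k+1},\dots,Y_{2k}\sim\gamma$. Given these, independently draw $Z_{ij}\sim T_u(Y_i,\cdot)$ for $1\le j\le\lfloor n\rfloor$. The clusters are $\{X\}$ and the $2k$ sets $\{Z_{ij}\}_j$. They contain at most $N$ points in total. Normalize each point, and round it to the nearest element of a fixed $(\epsilon/10)$-net of the sphere, of size $M\le(30/\epsilon)^d$.

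The coordinatewise correlation of two points is $\alpha+\epsilon$ within a cluster and lies in $[0,\beta-\epsilon]$ across clusters. We have $\epsilon^2d\ge C_0^2\log N$. By Bernstein's inequality and a union bound, with probability at least $1/2$ all inner products and squared norms, divided by $d$, are within $\epsilon/10$ of their means. In that case the inner products after normalization and rounding are within $\epsilon/2$ of the correlations, so Assumption~\ref{as:data} holds.

A realization of the sampler orders the net. Let $r(x)\in\{0,\dots,M-1\}$ be the rank of the rounded version of $x$, with $0$ the best rank. On admissible data, the singleton is drawn exactly when the event
\[
\mathcal W=\{r(X)<r(Z_{ij})\text{ for all }i,j\}
\]
occurs. Hence $p\le2\max_r\PP[\mathcal W]$, and we fix $r$ from now on. With $\ell=\lceil\log_2M\rceil$, we have $\log\ell=O(\eta^2)$.

Put $L=3\log N$, $n'=\lfloor n\rfloor/L$ and $s'=k/L$. If $n'<2$, then $E\le\log N\le\log s+O(\eta^2)$. An admissible data set with $2k+1\ge s-1$ clusters exists, so $p\le1/(s-1)$ and the theorem holds. We therefore assume $n'\ge2$, and define
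\[
q(y,j)=T_u(y,\{r<j\}),\qquad F(y)=\max\{j\in\{0,\dots,M\}:q(y,j)\le1/n'\}.
\]
Then $F\le M-1$ and $T_u(y,\{r\le F(y)\})>1/n'$. Except with probability $ke^{-L}\le N^{-2}$, every near cluster $i$ thus contains a point of rank at most $F(Y_i)$.

\smallbreak
\noindent\textbf{Step 2: The case $s'<16$.}
Let $\Omega=\{r(X)<F(Y_i)\text{ for all }i\le k\}$, so that $\PP[\mathcal W]\le\PP[\Omega]+N^{-2}$. We may assume $\PP[\Omega]=e^{-\Lambda}>0$. Let $(X,Y)$ have the law of $(X,Y_1)$ conditioned on $\Omega$, with first marginal $\mu$.

The conditioned law of $(X,Y_1,\dots,Y_k)$ has entropy $\Lambda$ relative to the unconditioned law. The chain rule, superadditivity of relative entropy with respect to a product measure, and exchangeability give $\Lambda\ge H(\mu|\gamma)+kK_v(Y|X)$. Also $K_v(X|Y)\le H(\mu|\gamma)+K_v(Y|X)$. Hence
\[
K_v(X|Y)+(k-1)K_v(Y|X)\le\Lambda .
\]
Lemma~\ref{lm:order} with $w=v$, followed by Cauchy--Schwarz, yields
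\[
\sqrt{\log n'}\le\sqrt{\Lambda\Big(\cosh^2\delta+\frac{\sinh^2\delta}{k-1}\Big)}+O(\eta).
\]
By \eqref{eq:rho}, $\Lambda\ge\rho\log n-O(\eta\sqrt{\log N}+s^{-1}\log N)$. In this case $\sqrt{\log s}=O(\eta)$, so the theorem follows from \eqref{eq:var}. In the remaining steps $s'\ge16$.

\smallbreak
\noindent\textbf{Step 3: The possible winners.}
With $j$ ranging over $\{0,\dots,M\}$, define
\[
G(x)=\max\big\{j:T_v(x,\{F<j\})\le1/s'\big\},\qquad
j_0=\max\Big\{j:\int\min\big(1,n'q(y,j)\big)\,\gamma(dy)\le1/s'\Big\}.
\]
Both are at most $M-1$. If $F(y)<j_0$, then $n'q(y,j_0)>1$. Therefore
\begin{equation}\label{eq:far}
\gamma(F<j_0)\le1/s' .
\end{equation}
Except with probability $e^{-L}$, some near center has $F(Y_i)\le G(X)$. Next, $1-(1-q)^{\lfloor n\rfloor}\ge\frac12\min(1,n'q)$ for $q\in[0,1]$. So each far cluster contains a point of rank at most $j_0$ with probability at least $1/(2s')$, and all of them fail to do so with probability at most $e^{-L/2}$. Consequently,
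\begin{equation}\label{eq:W}
\PP[\mathcal W]\le\gamma(W)+3N^{-3/2},\qquad W=\{x:r(x)<\min(G(x),j_0)\}.
\end{equation}

\smallbreak
\noindent\textbf{Step 4: An intermediate correlation.}
For $x\in W$ and $w\in[v,u]$, let $\psi_x(w)=T_w(x,\{F>r(x)\})$. Since $r(x)<G(x)$, we have $\psi_x(v)\ge1-1/s'>1/2$. Let $W_0=\{x\in W:\psi_x(u)\ge1/2\}$. By the symmetry of $\gamma_u$,
\[
\tfrac12\gamma(W_0)\le\int q\big(y,\min(F(y),j_0)\big)\,\gamma(dy)\le\int\min\big(1/n',q(y,j_0)\big)\,\gamma(dy)\le\frac1{n's'} .
\]
For $x\in W\setminus W_0$, the continuous function $\psi_x$ takes the value $1/2$ on $[v,u]$. The square of its derivative is at most the Fisher information of the family $w\mapsto T_w(x,\cdot)$, which is $\|x\|^2/(1-w^2)+2dw^2/(1-w^2)^2$. This is $O(d)$ when $\|x\|\le2\sqrt d$, and the remaining $x$ have measure at most $e^{-d/2}$.

Take a sufficiently fine grid of $O(\sqrt d)$ points in $[v,u]$. By the pigeonhole principle, there is a grid point $w$ for which the set $W_1=\{x\in W:1/4\le\psi_x(w)\le3/4\}$ satisfies
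\begin{equation}\label{eq:split}
\gamma(W)\le\frac2{n's'}+e^{-d/2}+O(\sqrt d)\,\gamma(W_1).
\end{equation}
The first two terms are $O(L^2/N)$. We may assume $\gamma(W_1)=e^{-\Lambda}>0$, and it remains to show that $\Lambda\ge E-O(\eta\sqrt{\log N})$.

\smallbreak
\noindent\textbf{Step 5: Two conditioned laws.}
Now let $X$ have the law $\gamma$ conditioned on $W_1$, and let $Y\sim T_w(X,\cdot)$. Call their joint law $\pi$. Define $h\ge0$ by $T_w(y,W_1)=e^{-h(y)^2}$, so that $Y$ has density $e^{\Lambda-h^2}$ with respect to $\gamma$. Put $K=\Lambda-\log(s'/16)$. By \eqref{eq:far},
\[
\PP\big[F(Y)<j_0,\ h(Y)^2>K\big]\le e^{\Lambda-K}/s'=1/16 .
\]
Let $W_2$ be the set of $x\in W_1$ for which this event has conditional probability at most $1/8$ given $X=x$. By Markov's inequality, $\PP[X\in W_2]\ge1/2$. For $x\in W_2$, the event $F(Y)\le r(x)$ has conditional probability at least $1/4$ and implies $F(Y)<j_0$. Hence
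\begin{equation}\label{eq:h}
\PP\big[h(Y)^2\le K\,\big|\,X=x\big]\ge1/8\qquad(x\in W_2).
\end{equation}
In particular, $K\ge0$.

We next show that $h(Y)$ is concentrated given $X$. For a set $A$ of positive measure, the gradient of $z\mapsto\log\gamma(A-z)$ is the mean $\bar g$ of a standard Gaussian vector $g$ conditioned on $A-z$. Jensen's inequality gives
\[
e^{\|\bar g\|^2}\le\EE\big[e^{\bar g\cdot g}\,\big|\,g\in A-z\big]\le e^{\|\bar g\|^2/2}/\gamma(A-z).
\]
So $\|\bar g\|^2\le-2\log\gamma(A-z)$, and $z\mapsto\sqrt{-\log\gamma(A-z)}$ is $1$-Lipschitz. Taking $A=W_1/\sqrt{1-w^2}$ and $z=wy/\sqrt{1-w^2}$ shows that $g\mapsto h(wx+\sqrt{1-w^2}\,g)$ is $1$-Lipschitz. By the Gaussian Poincar\'e inequality, $h(Y)$ has conditional variance at most $1$. It is therefore within $3$ of its conditional mean with probability at least $8/9$. Since $1/8>1/9$, \eqref{eq:h} shows that this mean is at most $\sqrt K+3$ for $x\in W_2$. Thus $h(Y)\le\sqrt K+6$ with conditional probability at least $8/9$.

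It follows that each of the events
\begin{align*}
\Omega_+&=\{X\in W_2,\ h(Y)\le\sqrt K+6,\ r(X)<F(Y)\},\\
\Omega_-&=\{X\in W_2,\ h(Y)\le\sqrt K+6,\ F(Y)\le r(X)\}
\end{align*}
has probability at least $\frac12(\frac14-\frac19)>\frac1{15}$. Let $\pi_\pm$ be $\pi$ conditioned on $\Omega_\pm$. These laws have bounded densities with respect to $\gamma_w$, and $H(\pi_\pm|\pi)\le\log15$. Under $\pi$, the law of $Y$ given $X$ is $T_w(X,\cdot)$, and the law of $X$ given $Y$ has density $e^{h(Y)^2}\mathbf 1_{W_1}$ with respect to $T_w(Y,\cdot)$. By the chain rule, both $\pi_+$ and $\pi_-$ satisfy
\begin{equation}\label{eq:costs}
K_w(Y|X)\le\log15,\qquad K_w(X|Y)\le\log15+(\sqrt K+6)^2 .
\end{equation}

\smallbreak
\noindent\textbf{Step 6: Conclusion.}
Put $\delta_1=\artanh u-\artanh w$ and $\delta_2=\artanh w-\artanh v$, so that $\delta_1+\delta_2=\delta$. Apply Lemma~\ref{lm:order} to $\pi_+$, with the kernel $T_u$ and the functions $(r,F)$. Under $\pi_-$ we have $F(Y)\le r(X)<G(X)$. So the lemma also applies to $\pi_-$, with $X$ and $Y$ exchanged, the kernel $T_v$, and the functions $(F,G)$. By \eqref{eq:costs}, the two applications give
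\[
\sqrt{\log n'}\le\sqrt K\cosh\delta_1+O(\eta),\qquad\sqrt{\log s'}\le\sqrt K\sinh\delta_2+O(\eta).
\]
Let $\lambda_1=(\sqrt{\log n}-C_1\eta)_+$ and $\lambda_2=(\sqrt{\log s}-C_1\eta)_+$, with $C_1=C_1(\alpha,\beta)$ large enough. Then
\[
\lambda_1\le\sqrt K\cosh\delta_1,\qquad \lambda_2\le\sqrt K\sinh\delta_2,\qquad K+\lambda_2^2\le\Lambda ,
\]
where the last inequality uses the definition of $K$.

Write $\lambda_2=\sqrt K\sinh\theta$ with $0\le\theta\le\delta_2$. Then $\sqrt K\cosh\theta\le\sqrt\Lambda$. For every $\Delta\ge\delta$ we have $0\le\delta_1\le\Delta-\theta$, and so
\[
\lambda_1\le\sqrt K\cosh(\Delta-\theta)\le\sqrt\Lambda\,\cosh\Delta-\lambda_2\sinh\Delta .
\]
With $t=1/\cosh^2\Delta$, this says that
\[
\sqrt\Lambda\ge\sqrt t\,\lambda_1+\sqrt{1-t}\,\lambda_2\qquad\text{for all }0<t\le1/\cosh^2\delta .
\]
By \eqref{eq:var} and \eqref{eq:rho}, $\Lambda\ge E-O(\eta\sqrt{\log N})$. Together with \eqref{eq:W} and \eqref{eq:split}, this proves Theorem~\ref{th:lower}. \hfill$\square$

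\end{document}
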